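# A HARMONIC BARRIER FOR GRAPH CLUSTERING VIA CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vinayak, Oymak and Hassibi analyzed the low-rank plus sparse clustering program in terms of the minimum effective density of a cluster, and placed its threshold at order $\sqrt n$. We study how far this can be improved by requiring the low-rank part to be positive semidefinite. The model is theirs, with in-cluster edge probabilities bounded above $1/2$ by a fixed margin and a fixed background probability below $1/2$. The answer depends on a sum $H$ over all clusters, which in the absence of outliers has the order of $\sum_i 1/n_i$, where $n_i$ are the cluster sizes. For arbitrary sizes, the strengthened program fails for every regularization parameter once $H$ exceeds a constant. If all effective densities are at least $n^\delta$ for a fixed $\delta>0$, it succeeds once $H\le c\delta$. The criterion is therefore tight up to constant factors for polynomial cluster sizes, and we show that the factor $\delta$ cannot be improved.

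**Index Terms:** Graph clustering, semidefinite programming, unbalanced clusters, lower bounds.

## 1. INTRODUCTION

A standard way to cluster a graph with adjacency matrix $\mathbf A$ is the following convex program [1–3], which we call *Program 1*:

$$\min_{\mathbf L,\mathbf S}\ \|\mathbf L\|_\star+\lambda\|\mathbf S\|_1\quad\text{subject to}\quad 0\le \mathbf L_{uv}\le 1,\quad \mathbf L+\mathbf S=\mathbf A. \tag{1}$$

Vinayak, Oymak and Hassibi [1] call $\mathbf{ED}_i=n_i(2p_i-1)$ the *effective density* of a cluster of size $n_i$ and edge probability $p_i$. When all clusters have size $o(n)$, they locate the threshold of Program 1 at $\min_i\mathbf{ED}_i\asymp\sqrt n$, within a factor of four.

The matrix to be recovered is positive semidefinite, so one may add that constraint. This gives *Program 2*:

$$\min_{\mathbf L,\mathbf S}\ \|\mathbf L\|_\star+\lambda\|\mathbf S\|_1\quad\text{subject to}\quad 0\le \mathbf L_{uv}\le 1,\quad \mathbf L+\mathbf S=\mathbf A,\quad \mathbf L\succeq0. \tag{2}$$

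For clusters of equal size, the constraint does not change the order of the threshold. For unequal sizes we show that it does, and that the minimum effective density is then the wrong parameter. Every cluster contributes $n_i/\mathbf{ED}_i^2$ to a single sum. Program 2 fails when this sum is large. For polynomial cluster sizes, it succeeds when the sum is small.

The lower bound has two consequences. Obstructions at different size scales add up, even when each is negligible alone. Also, adding large, easily recovered clusters to a graph can make Program 2 fail.

Programs of this kind have been studied extensively. Mathieu and Schudy [4] proved exact recovery by a semidefinite program when all clusters have size $\Omega(\sqrt n)$. Converse results for clusters of a single size appear in [5, 6]. Jalali et al. [7] recover very small clusters when the background is sparse, but at constant background density their conditions again require size $\Omega(\sqrt n)$. Smaller clusters can be reached by repeatedly removing the large ones, which is known as peeling [8–10]. The closest work is that of Zurek and Chen [10]. They show that a reweighted form of Program 2 recovers the clusters above order $\sqrt{n\log n}$ regardless of the other clusters. We know of no published tight condition for one convex program to recover dense clusters on many scales.

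Our proofs use several existing ideas. The certificate for success is built from graph matrices [11], whose relation to Hermite polynomials is developed in [12]. Potechin and Xu [13] used an iterated graph-matrix certificate for the Lovász number of a random graph. One of our constructions for failure squares a low-degree kernel, as in the linear programming bound for codes [14], and that kernel is a truncated likelihood ratio in the sense of [15]. The form of the sum is suggested by the inequality $\vartheta(G,w)\vartheta(\bar G,w)\ge\|w\|_2^2$ for weighted Lovász numbers [16].

Section 2 fixes the model, Section 3 states the results, and Section 4 gives examples. The proofs are in Sections 7 and 8.

## 2. MODEL

The node set $[n]$ contains $K\ge1$ disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, with minimum $n_{\min}$. The other $n_{K+1}$ nodes are *outliers*. Put $\mathcal R=\bigcup_{i\le K}\mathcal C_i\times\mathcal C_i$.

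**Definition 1 (Stochastic block model).** *The matrix $\mathbf A$ is symmetric with unit diagonal. Its entries above the diagonal are independent. They are Bernoulli$(p_i)$ on $\mathcal C_i\times\mathcal C_i$ and Bernoulli$(q)$ on $\mathcal R^c$.*

We fix $q\in(0,1/2)$ and $\gamma\in(0,1-2q]$, and assume $2p_i-1\ge\gamma$ for all $i$. The cluster sizes, $K$ and the $p_i$ may otherwise depend on $n$ arbitrarily. "With high probability" means with probability tending to one as $n\to\infty$.

## 3. MAIN RESULTS

Let $\mathbf L^0$ be the indicator matrix of $\mathcal R$. A program *succeeds* if $(\mathbf L^0,\mathbf A-\mathbf L^0)$ is its unique optimum, and *fails* if this pair is not optimal. Whenever Program 2 fails, so does Program 1.

We use the following quantities.

- Let $\mathbf{ED}_{\min}=\min_i\mathbf{ED}_i$. Set $e_v=\mathbf{ED}_i$ for $v\in\mathcal C_i$, and $e_v=\mathbf{ED}_{\min}$ for an outlier $v$.
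- The *harmonic load* is
$$H=\sum_{v}\frac1{e_v^2}=\sum_{i=1}^K\frac{n_i}{\mathbf{ED}_i^2}+\frac{n_{K+1}}{\mathbf{ED}_{\min}^2}.$$
Without outliers, $\sum_i1/n_i\le H\le\gamma^{-2}\sum_i1/n_i$.
- The *effective number of clusters* is $\kappa=\sum_v1/e_v\ge K$. When $\mathbf{ED}_{\min}>1$, put
$$H^+=\sum_v\frac1{e_v^2}\Big(1+\frac{\log\kappa}{\log e_v}\Big)\ \ge\ H .$$

In both theorems, $c,C>0$ are constants that depend only on $q$ and $\gamma$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and suppose $\mathbf{ED}_{\min}\ge n^\delta$.*

1. *If $H\ge C$, then with high probability Program 2 fails for every $\lambda>0$.*
2. *If $H\le c\delta$, then with high probability Program 2 succeeds for $\lambda=2/\mathbf{ED}_{\min}$.*

Theorem 1 is a special case of the next result, which allows arbitrary sizes.

**Theorem 2.**

1. *If $n_{\min}\le c\log n$, or if $H^+\ge C$, then with high probability Program 2 fails for every $\lambda>0$.*
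2. *Fix $\delta\in(0,1)$. Let $\omega_v=1/\delta$ if $e_v\ge n^\delta$, and $\omega_v=\log n$ otherwise. If $\sum_v\omega_v/e_v^2\le c$, then with high probability Program 2 succeeds for $\lambda=2/\mathbf{ED}_{\min}$. If there are no outliers, it succeeds for all $\lambda\ge2/\mathbf{ED}_{\min}$.*

The converse in [1] applies when $\mathbf{ED}_{\min}$ is below $\sqrt{q(n-\sum_i n_i^2/n)}$, so it weakens when one cluster holds most of the nodes. The following observation shows that Program 1 gains nothing in that case.

**Proposition 1.** *Fix $\epsilon>0$. If $\mathbf{ED}_{\min}\le(1-\epsilon)\sqrt{qn}$, then with high probability Program 1 fails for every $\lambda>0$.*

## 4. EXAMPLES

None of these examples has outliers.

**Equal sizes.** Here $H\asymp n/\mathbf{ED}_{\min}^2$, and Theorem 2 gives the $\sqrt n$ scale of [1].

**Two clusters.** Take sizes $m\le n/2$ and $n-m$. Program 1 requires $m=\Omega(\sqrt n)$. By Theorem 2, the threshold of Program 2 is $m\asymp\log n$.

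**Many scales.** For integers $1\le r\le m$, take one cluster of size $rj$ for each integer $j\in[\sqrt m,m]$. Then $\mathbf{ED}_{\min}\ge n^{1/7}$ for large $m$, and $H\asymp(\log n)/r$. So the threshold of Program 2 is $r\asymp\log n$.

In this example, if $N_j$ counts the nodes in clusters of size at most $rj$, then $rj\ge\sqrt{rN_j}$. Hence for $1\ll r\ll\log n$, in every union of clusters the largest cluster is far above the square-root scale of that union. The failure comes only from adding up the scales.

**Large clusters do harm.** Fix a small $\delta$ and let $m=\lceil n^\delta/\gamma\rceil$. Take $\lceil4C\delta m\rceil$ clusters of size $m$. Split the remaining nodes into clusters of size between $n^{2/3}$ and $2n^{2/3}$.

Then $\mathbf{ED}_{\min}\ge n^\delta$ and $H\le4C\delta/\gamma^2+o(1)$. For large $n$, the small clusters have $\log\kappa/\log e_v\ge1/(4\delta)$. Thus $H^+\ge C$, and Program 2 fails. This shows that the factor $\delta$ in Theorem 1 is optimal.

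For small $\delta$, each of the two groups alone satisfies the success condition of [1] for Program 1. When the $p_i$ are equal, the method of [10] removes the large clusters, and Program 1 recovers the rest. So two rounds of peeling succeed where Program 2 fails.

## 5. DISCUSSION AND CONCLUSION

For polynomial cluster sizes, the harmonic load determines the performance of Program 2 up to constant factors. The success statements survive a monotone adversary [17], who adds edges in $\mathcal R$ and deletes edges in $\mathcal R^c$. Such changes can only increase the advantage of $\mathbf L^0$ over another feasible point.

For subpolynomial sizes, the two parts of Theorem 2 do not always match. We do not know whether a small $H^+$, together with $n_{\min}$ being a large multiple of $\log n$, is sufficient. The lower bounds concern Programs 1 and 2, and say nothing about stronger relaxations. We have not optimized the constants.

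## 7. PROOFS FOR SUCCESS

**Notation.** Put $\tau=1/\lambda$, $\mathbf B=2\mathbf A-\mathbb 1\mathbb 1^T$ and $\mathbf N=\mathbf A-\mathbb E\mathbf A$. Let $\Pi=\sum_i\mathbb 1_{\mathcal C_i}\mathbb 1_{\mathcal C_i}^T/n_i$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $u\wedge v$ for $\min(u,v)$.

On the box $0\le\mathbf L_{uv}\le1$ we have $\|\mathbf A-\mathbf L\|_1=\|\mathbf A\|_1-\langle\mathbf B,\mathbf L\rangle$. So Program 2 maximizes
$$F(\mathbf L)=\langle\mathbf B,\mathbf L\rangle-\tau\operatorname{tr}\mathbf L .$$

### 7.1. Conditions for Success

**Lemma 1.** *Let $\eta=\gamma/60$. Suppose $\mathbf{ED}_{\min}\ge4$ and $\|\Pi\mathbf N\|_\infty\le\eta$. Suppose also that there is $\mathbf Z\succeq0$ with $\mathbf Z_{vv}\le e_v/16$ such that the off-diagonal part $\Delta$ of $\mathbf Z+\mathbf N$ satisfies*
$$\Delta\ge-\eta\ \text{ on }\mathcal R,\qquad\Delta\le\eta\ \text{ on }\mathcal R^c,\qquad\|\Pi\Delta\|_\infty\le\eta.$$
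*Then Program 2 succeeds for the values of $\lambda$ in Theorem 2.*

*Proof.* Let $\mathbf L$ be feasible and put $\mathbf E=\mathbf L-\mathbf L^0$. Then $\mathbf E\le0$ on $\mathcal R$ and $\mathbf E\ge0$ on $\mathcal R^c$. Put
$$\mathbf X=(\mathbf I-\Pi)\mathbf L(\mathbf I-\Pi)=(\mathbf I-\Pi)\mathbf E(\mathbf I-\Pi)\succeq0.$$
Let $\ell_i$ be the sum of $|\mathbf E_{uv}|$ over $\mathcal C_i\times\mathcal C_i$. Let $\ell_0$ be the same sum over the off-diagonal part of $\mathcal R^c$, and let $\ell=\sum_{i\ge0}\ell_i$.

For outliers, $\mathbf X_{vv}=\mathbf L_{vv}$. For each cluster,
$$\sum_{v\in\mathcal C_i}\mathbf X_{vv}+\sum_{v\in\mathcal C_i}(1-\mathbf L_{vv})=\frac{\ell_i}{n_i},$$
and both sums are nonnegative. Therefore
$$\begin{aligned}\langle\mathbb E\mathbf B,\mathbf E\rangle-\tau\operatorname{tr}\mathbf E&\le-\sum_{i=1}^K(\mathbf{ED}_i-\tau)\frac{\ell_i}{n_i}-(1-2q)\ell_0-(\tau-1)\sum_{v\text{ outlier}}\mathbf X_{vv}\\&\le-\frac14\sum_ve_v\mathbf X_{vv}-\frac\gamma4\ell .\end{aligned}$$
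The second line uses $\mathbf{ED}_i-\tau\ge\mathbf{ED}_i/2$. If there are outliers, it also uses $\tau-1\ge\mathbf{ED}_{\min}/4$.

Now let $\mathbf M=\Delta-\mathbf N$, the off-diagonal part of $\mathbf Z$. The matrix $\Pi\mathbf M+\mathbf M\Pi-\Pi\mathbf M\Pi$ has entries at most $6\eta$ in absolute value, and it vanishes on pairs of outliers. Hence $\langle\mathbf M,\mathbf X\rangle\le\langle\mathbf M,\mathbf E\rangle+6\eta\ell$. The sign conditions give $\langle\Delta,\mathbf E\rangle\le\eta\ell$. Since $\langle\mathbf Z,\mathbf X\rangle\ge0$, we obtain
$$\langle\mathbf N,\mathbf E\rangle\le\frac1{16}\sum_ve_v\mathbf X_{vv}+7\eta\ell.$$
As $\mathbf B=\mathbb E\mathbf B+2\mathbf N$, it follows that
$$F(\mathbf L)-F(\mathbf L^0)\le-\frac18\sum_ve_v\mathbf X_{vv}-\frac{\gamma}{60}\ell.$$
This is negative unless $\mathbf E=0$. ∎

### 7.2. Existence of the certificate

The next theorem supplies $\mathbf Z$. It is also used in the proof of failure.

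**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $\delta,\eta\in(0,1)$ and $n\ge n_0(\delta,\eta)$. Let $V$ be a set of size at most $n$, and let*

- *$\mathbf Y$ be a symmetric random $V\times V$ matrix with zero diagonal and independent centered entries in $[-1,1]$ above the diagonal;*
- *$a_v>0$ be weights with $\sum_va_v^2\le1$ and $\max_va_v\le n^{-\delta}$;*
- *$s_{uv}=s_{vu}\in\{\pm1\}$ be fixed signs;*
- *$\mathcal B$ be a fixed set of at most $n$ probability vectors on $V$ with entries at most $n^{-\delta}$.*

*With probability at least $1-n^{-3}$ there is $\mathbf Z\succeq0$ such that, for all $v\in V$, $u\ne v$ and $b\in\mathcal B$,*
$$\mathbf Z_{vv}\le\frac{C_0}{\eta\sqrt\delta\,a_v},\qquad s_{uv}(\mathbf Z_{uv}-\mathbf Y_{uv})\ge-\eta,\qquad\sum_{w\ne v}b_w|\mathbf Z_{wv}-\mathbf Y_{wv}|\le\eta. \tag{3}$$

We first prove this for a symmetric matrix $\xi$ of independent uniform signs. A triangular factorization reproduces $\xi$ up to an error whose entries are roughly Gaussian. The largest of these entries violate (3). We cancel them with a Hermite polynomial of the error, treat that polynomial as new noise, and repeat.

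Number $V$ so that $a_1\ge a_2\ge\cdots$. Put
$$\alpha=n^{-\delta},\qquad k=2\lceil4/\delta\rceil,\qquad\rho=7^{-k}.$$
Thus $10\le k\le10/\delta$. Let $J$ be the least integer with $\rho^J\log n\le1$.

#### 7.2.1. The building blocks

We define graphs with two *terminals*, and call their other vertices *internal*. The graph $D_0$ is a single edge. The graph $S_j$ consists of two copies of $D_j$ (its *halves*) joined in series at a *midpoint*. The graph $D_{j+1}$ consists of $k$ copies of $S_j$ (its *branches*) joined in parallel. The following facts hold by induction.

- The internal vertices of $S_j$ induce a connected graph, and every edge of $S_j$ has an internal endpoint.
- The terminals of $D_j$ and $S_j$ have degree $k^j$. The internal vertices of $D_j$ have degree at most $2k^{j-1}$.
- For automorphisms fixing both terminals, $|\mathrm{Aut}\,S_j|=|\mathrm{Aut}\,D_j|^2$ and $|\mathrm{Aut}\,D_{j+1}|=k!\,|\mathrm{Aut}\,S_j|^k$.

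We have $(2k)^J\le2k(\log n)^{1/4}$. So for large $n$, any $k$ copies of $S_J$ together have at most $d=\lfloor(\log n)^{1/3}\rfloor$ vertices and at most $d$ edges. Note that $(d\log n)^{O(d)}=n^{o(1)}$.

A *labeling at $(u,v)$* is a map $\varphi$ from the vertices of such a graph to $V$ that sends the terminals to $u$ and $v$. Write
$$\xi^\varphi=\prod_{\text{edges }xy}\xi_{\varphi(x)\varphi(y)},\qquad a^\varphi=\prod_{x\text{ internal}}a_{\varphi(x)}.$$
For $u\ne v$, define $M_0(u,v)=\xi_{uv}$ and
$$P_j(u,v)=\Big[\sum_{w<u\wedge v}a_wM_j(u,w)M_j(w,v)\Big],\qquad M_{j+1}(u,v)=\frac{s_{uv}}{\sqrt{k!}}\Big[P_j(u,v)^k\Big].$$
The brackets mean that we expand the product, glue the labelings of the factors, and keep only the terms whose glued labeling is injective.

Both $M_j$ and $P_j$ are symmetric in $u,v$. Each is a sum $\sum_\varphi c(\varphi)\xi^\varphi$ over injective labelings of $D_j$ or $S_j$, respectively. The coefficients are deterministic and satisfy $|c(\varphi)|\le|\mathrm{Aut}|^{-1/2}a^\varphi$.

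Write $\varphi\sim\varphi'$ if two such labelings have the same image edge set, that is, if they differ by an automorphism. Then
$$\sum_{\varphi\sim\varphi'}|c(\varphi)c(\varphi')|\le|\mathrm{Aut}|\sum_\varphi c(\varphi)^2\le1. \tag{4}$$
In particular, $\mathbb EM_j(u,v)^2\le1$ and $\mathbb EP_j(u,v)^2\le1$.

#### 7.2.2. Controlling repeated labels

The *pattern* of a labeling is the partition of the vertices into *blocks* with equal labels. In all our patterns, the terminals lie in different blocks and no edge lies inside a block. There are at most $d^d$ patterns of a graph with at most $d$ vertices.

A block is *active* if an odd number of edges join it to some other block, and *idle* otherwise. A block containing a terminal is *costly* if it has at least two vertices. Any other block is *costly* if it is active with at least two vertices, or idle with at least three.

**Lemma 2.** *Fix a pattern, on a graph with at most $d$ vertices, that has $t$ costly blocks and $z$ idle internal singletons. If $|c(\varphi)|\le a^\varphi$, then the sum over labelings at $(u,v)$ with this pattern satisfies*
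$$\Big\|\sum_\varphi c(\varphi)\xi^\varphi\Big\|_{L^2}\le\sqrt{d!}\ \alpha^tn^{z/2}.$$

*Proof.* The monomial $\xi^\varphi$ depends only on the labels of active blocks. Sum first over the label of each idle nonterminal block. A block of size $m$ contributes a factor $\sum_wa_w^m$. This is at most $\sqrt n$ if $m=1$, and at most $\alpha^{m-2}$ if $m\ge2$.

Each monomial arises from at most $d!$ labelings of the active blocks, and distinct monomials are orthonormal. By Cauchy–Schwarz, apart from an overall factor $\sqrt{d!}$, an active nonterminal block of size $m$ contributes $(\sum_wa_w^{2m})^{1/2}\le\alpha^{m-1}$. Finally, each internal vertex in a terminal block contributes at most $\alpha$. ∎

Define the Hermite polynomials of variance $\sigma^2$ by $h_0=1$, $h_1=x$ and $h_{m+1}=xh_m-m\sigma^2h_{m-1}$.

**Lemma 3.** *With probability at least $1-n^{-5}$, the following hold for all $j\le J$ and $u\ne v$, with uniform $o(1)$ terms.*

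(a) $|P_j(u,v)|\le\log n$.

(b) $\sum_{w<u\wedge v}a_wM_j(u,w)M_j(w,v)=P_j(u,v)+o(1)$.

(c) *If $j<J$, then $s_{uv}M_{j+1}(u,v)=h_k(P_j(u,v))/\sqrt{k!}+o(1)$, where $\sigma^2=\mathbb EP_j(u,v)^2$.*

(d) $\sum_{w\ne v}b_wM_j(w,v)^2\le2$ *for each $b\in\mathcal B$ and for $b=(a_w^2)_w$.*

*Proof of (a).* Let $r\in[\log n,2\log n]$ be even, and expand $\mathbb EP_j(u,v)^r$ over $r$ labeled copies of $S_j$. In a nonzero term, every image edge is covered an even number of times. So every internal label is used by at least two copies.

Call a copy *clean* if each of its internal labels is used by exactly two copies. Suppose a clean copy shares an internal label with a second copy. The edges of the two copies at that label coincide, so the neighboring internal labels are shared with the same copy. By connectivity, the two copies have the same edges. Thus the clean copies split into pairs, and by (4) each pair contributes at most $1$.

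The remaining $t$ copies share internal labels only with each other. They have at most $(rd)^{td}$ patterns. At least $t$ of their vertices lie in blocks of size $m\ge3$, and $m-2\ge m/3$ for such blocks. So each pattern contributes at most $\alpha^{t/3}$.

Since $(rd)^d\alpha^{1/3}\le1$ for large $n$, we obtain $\mathbb EP_j(u,v)^r\le2^rr^{r/2}$. By Markov's inequality, (a) fails with probability $n^{-\omega(1)}$.

For the other parts we use hypercontractivity [18]: a polynomial $f$ of degree at most $d$ in independent signs satisfies $\|f\|_{L^r}\le r^{d/2}\|f\|_{L^2}$ for $r\ge2$. Taking $r=\log n$ shows that
$$\|f\|_{L^2}\le n^{o(1)}\sqrt\alpha\quad\Longrightarrow\quad\mathbb P\big(|f|>n^{-\delta/5}\big)=n^{-\omega(1)}. \tag{5}$$
It therefore suffices to bound the errors in $L^2$ and take a union bound.

*Proof of (b).* For $j=0$ there is no error, so let $j\ge1$. The error is a sum over noninjective patterns of $S_j$ that are injective on each half. Their blocks have at most two vertices, and the midpoint is a singleton. Every other internal singleton is active, since its edges are covered once.

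Suppose an internal vertex $x$ of the first half lies in an idle pair. Then each edge $xy$ coincides with an edge of the second half. Unless $y$ is the midpoint, $y$ also lies in a pair, and that pair is either costly or an idle pair of internal vertices.

Now suppose the interior of a branch of the first half meets no costly block, and that one of its vertices lies in a pair. By connectivity, all its interior vertices lie in idle pairs. Hence all $k^{j-1}$ edges from that branch to the terminal labeled $u$ coincide with edges of the second half. In particular, that terminal lies in a costly block. It follows that every noninjective pattern has a costly block. If the midpoint is active, Lemma 2 gives the bound $n^{o(1)}\alpha$.

If the midpoint is idle, all its neighbors lie in pairs. So the preceding argument applies to every branch of the first half whose interior meets no costly block. Each such branch accounts for $k^{j-1}$ edges at the vertex of the second half labeled $u$. That vertex is internal to $D_j$, so it has degree at most $2k^{j-1}$. There are therefore at most two such branches.

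The other $k-2$ or more branches meet distinct costly blocks. Lemma 2 gives the bound $n^{o(1)}\sqrt n\,\alpha^{k-2}\le n^{o(1)}\alpha$. Summing over patterns and applying (5) proves (b).

*Proof of (c).* Write $P=P_j(u,v)$ and $Q_m=[P^m]$. For $1\le m<k$, expand $PQ_m$ by patterns. All internal singletons are active, and the injective terms sum to $Q_{m+1}$.

Consider a noninjective pattern with no costly block. It contains an idle pair. By connectivity, the new copy of $S_j$ then has the same edges as one of the $m$ old copies.

The sum of these terms is $m\sigma^2Q_{m-1}$, minus the terms in which the doubled copy meets the interior of one of the other $m-1$ copies. Each subtracted term has a nonterminal block of size three, which is costly, and has no idle internal singleton. Lemma 2 therefore gives
$$\|PQ_m-Q_{m+1}-m\sigma^2Q_{m-1}\|_{L^2}\le n^{o(1)}\alpha.$$
By (5), (a) and induction on $m$, we get $|Q_k-h_k(P)|=O((\log n)^kn^{-\delta/5})$.

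*Proof of (d).* The case $j=0$ is immediate. For $j\ge1$, let $f$ be the sum in (d), so that $\mathbb Ef\le1$. Expand $M_j(w,v)^2$ by patterns on two copies of $D_j$ with common terminals. Internal singletons are active. The patterns with no active block sum to $\mathbb Ef$.

A pattern with a costly block contributes at most $n^{o(1)}\alpha$ in $L^2$ for each $w$, and hence also on average over $w$.

Every other pattern has an active internal singleton. The edges of that vertex are covered once, so its internal neighbors are also active singletons. By connectivity, the terminal labeled $w$ is active. In the proof of Lemma 2, we may then treat it as one more active block with weight $b_w$. It contributes the factor $(\sum_wb_w^2)^{1/2}\le\sqrt\alpha$.

Thus $\|f-\mathbb Ef\|_{L^2}\le n^{o(1)}\sqrt\alpha$, and (5) applies. ∎

#### 7.2.3. Assembling the certificate

*Proof of Theorem 3.* Work on the event of Lemma 3. We first show that, for all real $x$ and all $\sigma\le1$,
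$$\rho\,h_k(x)/\sqrt{k!}\ \ge\ |x|-29\sqrt k. \tag{6}$$
The zeros of $h_k$ are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sigma\sqrt m$, $m<k$. So they lie in $[-2\sqrt k,2\sqrt k]$.

On this interval, the left side of (6) has absolute value at most $(4\sqrt e/7)^k\le1$. Outside it, the left side is positive because $k$ is even. For $|x|\ge28\sqrt k$, it is at least $(|x|/(14\sqrt k))^k\ge|x|$. This proves (6).

For $\theta\in(0,1]$, let $\mathbf T$ be the upper triangular matrix with
$$\mathbf T_{ww}=(\theta a_w)^{-1/2},\qquad\mathbf T_{wu}=(\theta a_w)^{1/2}M_j(w,u)\quad(w<u).$$
Put $\mathbf Z_j^\theta=\mathbf T^T\mathbf T\succeq0$. By (b), its off-diagonal entries are $M_j+\theta P_j+o(1)$. Since $a_v\le a_w$ for $w<v$, part (d) gives
$$(\mathbf Z_j^\theta)_{vv}\le\frac1{\theta a_v}+\frac\theta{a_v}\sum_{w<v}a_w^2M_j(w,v)^2\le\frac3{\theta a_v}.$$

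Now define
$$\mathbf Z=\mathbf Z_0^\theta+\theta\sum_{j=1}^J\rho^j\mathbf Z_j^1.$$
Then $\mathbf Z\succeq0$ and $\mathbf Z_{vv}\le4/(\theta a_v)$. Off the diagonal,
$$\mathbf Z-\xi=\theta\sum_{j=0}^{J-1}\rho^j(P_j+\rho M_{j+1})+\theta\rho^JP_J+o(1).$$
By (c) and (6), for $j<J$ we have, entrywise,
$$s\,(P_j+\rho M_{j+1})\ge-30\sqrt k,\qquad|P_j|\le30\sqrt k+|M_{j+1}|.$$
By (d), each $b$-average of $|M_{j+1}|$ along a column is at most $\sqrt2$. By (a), $\rho^J|P_J|\le1$.

So the last two inequalities of (3) hold for $\xi$ with $40\sqrt k\,\theta$ in place of $\eta$. Choose $\theta=\eta/(80\sqrt k)$. They then hold with $\eta/2$, and the diagonal bound holds because $k\le10/\delta$.

For general $\mathbf Y$, draw conditionally independent signs $\xi_{uv}$ with $\mathbb E[\xi_{uv}\mid\mathbf Y]=\mathbf Y_{uv}$. Unconditionally, these signs are independent and uniform. Let $\mathcal G$ be the event of Lemma 3.

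By Markov's inequality, $\mathbb P(\mathcal G^c\mid\mathbf Y)\le n^{-2}$ with probability at least $1-n^{-3}$. In that case $\mathbb E[\xi\mid\mathbf Y,\mathcal G]=\mathbf Y+O(n^{-2})$ entrywise. By convexity, $\mathbb E[\mathbf Z\mid\mathbf Y,\mathcal G]$ satisfies (3). ∎

### 7.3. The Final Step

We verify the hypotheses of Lemma 1, taking $c$ small. The assumption of Theorem 2 implies $n_{\min}\ge(\log n)/c$ for large $n$. By Hoeffding's inequality, $\|\Pi\mathbf N\|_\infty\le\eta$ with high probability.

Order the nodes by increasing $e_v$. Let $V=\{v:e_v\ge n^\delta\}$, and put $y_v=e_v/64$.

For each $w\notin V$, form a row with entry $\sqrt{y_w}$ at $w$, entries $-\mathbf N_{wu}/\sqrt{y_w}$ at $u>w$, and zeros elsewhere. Let $\mathbf T$ consist of these rows, and put $\mathbf Z'=\mathbf T^T\mathbf T$. Then
$$\mathbf Z'_{vv}\le y_v\Big(1+\sum_{w\notin V}y_w^{-2}\Big)\le \frac{e_v}{32}.$$
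For $u\ne v$, the entry $\mathbf Z'_{uv}$ equals $-\mathbf N_{uv}\mathbb 1\{u\wedge v\notin V\}$ plus the error
$$\sum_{w\notin V,\ w<u\wedge v}\mathbf N_{wu}\mathbf N_{wv}/y_w.$$
These summands are independent and centered, and $\sum_{w\notin V}y_w^{-2}\le64^2c/\log n$. By Hoeffding's inequality, with high probability all the errors are at most $\eta/2$ in absolute value.

On $V$, apply Theorem 3 to $-\mathbf N$ with parameters $\delta/2$ and $\eta/2$, and with the following choices.

- The weights are $a_v=1/(e_v\sqrt{c\delta})$. They satisfy $\sum_{v\in V} a_v^2\le1$, and $a_v\le n^{-\delta/2}$ for large $n$.
- The signs are $+1$ on $\mathcal R$ and $-1$ on $\mathcal R^c$.
- The set $\mathcal B$ consists of the uniform distributions on the clusters in $V$.

We obtain $\mathbf Z''\succeq0$ with $\mathbf Z''_{vv}\le4C_0\sqrt c\,e_v/\eta\le e_v/32$. Extend it by zeros. Then $\mathbf Z=\mathbf Z'+\mathbf Z''$ satisfies Lemma 1. This proves the second statement of Theorem 2. ∎

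## 8. PROOFS FOR FAILURE

### 8.1. Very small clusters

Suppose a cluster $\mathcal C_i$ has size at most $(\log n)/(2\log(1/q))$. Each outside node is adjacent to all of $\mathcal C_i$ with probability at least $n^{-1/2}$, independently of the others. So with high probability some node $u$ is.

Write $\mathbf L^0$ as the Gram matrix of vectors $x_v$. The nodes of $\mathcal C_l$ receive the $l$-th basis vector $f_l$, and outliers receive $0$. Replace $x_u$ by $\sqrt{1-t^2}\,x_u+tf_i$. The new Gram matrix is feasible, and $F$ increases by $2n_it-O(t^2)$. Thus Program 2 fails for every $\lambda$.

From now on we may assume $\mathbf{ED}_{\min}=\Omega(\log n)$.

### 8.2. Conditions for Failure

Call $\mathbf X$ *doubly nonnegative* if it is positive semidefinite and entrywise nonnegative. Define
$$G(\mathbf X)=\sum_{u\ne v}\mathbf B_{uv}\mathbf X_{uv},\qquad D(\mathbf X)=\sum_ve_v\mathbf X_{vv},$$
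$$\Psi=\max\{G(\mathbf X):\ \mathbf X\text{ doubly nonnegative},\ D(\mathbf X)\le\gamma\}.$$

**Lemma 4.** *If $\Psi>1$, then Program 2 fails for every $\lambda$. If $\mathbb E\Psi\ge2$, then $\Psi>1$ with high probability.*

*Proof.* Suppose first that $\tau>\mathbf{ED}_{\min}/\gamma$. A cluster attaining $\mathbf{ED}_{\min}$ has $n_i<\tau$. Deleting its block from $\mathbf L^0$ increases $F$ by at least $n_i(\tau-n_i)>0$.

Otherwise, let $\mathbf X$ attain $\Psi$. For small $t>0$, put
$$\mathbf L_t=\Lambda_t\mathbf L^0\Lambda_t+t\mathbf X,\qquad\Lambda_t=\operatorname{diag}\big(\sqrt{1-t\mathbf X_{vv}}\big).$$
This matrix is doubly nonnegative with diagonal at most $1$, so it is feasible. The derivative of $F(\mathbf L_t)$ at $t=0$ is
$$G(\mathbf X)-\sum_i\sum_{v\in\mathcal C_i}\mathbf X_{vv}\sum_{u\in\mathcal C_i\setminus\{v\}}\mathbf B_{uv}-(\tau-1)\sum_{v\text{ outlier}}\mathbf X_{vv}.$$
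This is at least $G(\mathbf X)-D(\mathbf X)/\gamma>0$.

For the second claim, every admissible $\mathbf X$ has $\|\mathbf X\|_F\le\operatorname{tr}\mathbf X\le1/\mathbf{ED}_{\min}$. So $\Psi$ is a convex, $(4/\mathbf{ED}_{\min})$-Lipschitz function of the independent entries of $\mathbf A$. The convex Poincaré inequality [19] states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$. Chebyshev's inequality completes the proof. ∎

Call a node *small* if $e_v\le\kappa^{1/8}$, and *medium* if $\kappa^{1/8}<e_v\le\kappa$. The remaining nodes contribute at most $2$ to $H^+$, because $\sum_v1/e_v=\kappa$. Hence, given constants $C_1,C_2\ge1$, if $C$ is large enough then $H^+\ge C$ implies one of
$$\sum_{v\text{ medium}}\frac1{e_v^2}\ge C_1,\qquad\sum_{v\text{ small}}\frac{\log\kappa}{e_v^2\log e_v}\ge C_2. \tag{7}$$
In either case $\mathbf{ED}_{\min}\le\kappa\le n$, so $\kappa\to\infty$. We treat the two cases in turn.

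### 8.3. Medium nodes

Let $V$ be the set of medium nodes, and let $H_V$ be the first sum in (7). Put $a_v=1/(e_v\sqrt{H_V})$ and $b_v=a_v^2$. Then $|V|\le\kappa^2$ and $a_v\le\kappa^{-1/8}$.

Let $\mathbf Y$ equal $\mathbf N$ on the pairs of $V$ in $\mathcal R^c$, and zero on those in $\mathcal R$. Apply Theorem 3 with $\lceil\kappa^2\rceil$ in place of $n$. Take $\delta=1/17$, $\eta=q/8$, all signs $+1$ and $\mathcal B=\{b\}$. With the resulting $\mathbf Z$, define
$$\mathbf X_{uv}=b_ub_v(\mathbf Z_{uv}+q+\eta)\quad(u,v\in V),$$
and extend $\mathbf X$ by zeros. This matrix is positive semidefinite. For $u\ne v$,
$$\mathbf Z_{uv}+q+\eta=(\mathbf Y_{uv}+q)+(\mathbf Z_{uv}-\mathbf Y_{uv}+\eta).$$
Both terms are nonnegative, so $\mathbf X$ is doubly nonnegative. The first term equals $\mathbf A_{uv}$ on $\mathcal R^c$ and $q$ on $\mathcal R$. The second has total at most $2\eta$ against the weights $b_ub_v$.

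Each cluster has $b$-mass at most $1/(\gamma\mathbf{ED}_{\min})$. So the pairs in $\mathcal R$, together with the diagonal, have total weight $o(1)$. By Chebyshev's inequality, the off-diagonal pairs in $\mathcal R^c$ satisfy $\sum b_ub_v\mathbf A_{uv}=q+o(1)$ with high probability. Since $\mathbf B_{uv}\mathbf A_{uv}=\mathbf A_{uv}$, we get
$$G(\mathbf X)\ge q-2\eta-o(1)\ge q/2.$$
On the other hand, (3) gives
$$D(\mathbf X)=O\Big(\frac1q\sum_ve_va_v^3\Big)=O\Big(\frac1{q\sqrt{H_V}}\Big),$$
with an absolute implied constant. If $C_1$ is large, rescaling $\mathbf X$ shows that $\Psi>1$ with high probability.

### 8.4. Small nodes

A single cluster or outlier contributes $O(1/\log\log n)$ to the second sum in (7). We may therefore choose a set $I$ of small nodes, consisting of whole clusters and outliers, such that
$$\Gamma:=\sum_{w\in I}\frac{\log\kappa}{e_w^2\log e_w}\in[C_2,C_2+1].$$
Let $U=[n]\setminus I$. Since $\sum_{w\in I}1/e_w\le\kappa^{1/8}\Gamma$, we have $\kappa_U:=\sum_{u\in U}1/e_u\ge\kappa/2$ for large $n$.

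Put $\epsilon=q/20$ and
$$\beta_w=\sqrt{\frac\epsilon\Gamma}\ \frac{\log\kappa}{e_w\log e_w}\qquad(w\in I).$$
Then $\max_w\beta_w=o(1)$, and
$$\sum_{w\in I}\beta_w^2\log e_w=\epsilon\log\kappa,\qquad\sum_{w\in I}\frac{\beta_w}{e_w}=\sqrt{\epsilon\Gamma}. \tag{8}$$
Define probability vectors on $U$ and on $I$ by
$$t_u=\frac1{e_u\kappa_U},\qquad b_w=\frac{\beta_w}{e_w\sqrt{\epsilon\Gamma}}.$$

**The vectors.** Let $\sigma=\sqrt{q(1-q)}$. For $w\in I$ and $u\in U$, the variables $\chi_{wu}=(\mathbf A_{wu}-q)/\sigma$ are independent, with mean $0$ and variance $1$. For $T\subseteq I$, write $\beta^T$, $e^T$ and $\chi_u^T$ for the corresponding products over $w\in T$. Let
$$\mathcal F=\{T:e^T\le\kappa^{1/4}\},\qquad\mathcal F_w=\{T:w\notin T,\ e^T\le\kappa^{1/8}\},$$
$$\zeta=\sum_{T\in\mathcal F}(\beta^T)^2\ge1,\qquad\zeta_w=\sum_{T\in\mathcal F_w}(\beta^T)^2\le\zeta.$$
If $T\in\mathcal F_w$, then $T\cup\{w\}\in\mathcal F$.

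Form a random set $T$ by including each $w'\in I$ independently with probability $\beta_{w'}^2/(1+\beta_{w'}^2)$. By (8) and Markov's inequality,
$$\zeta_w/\zeta\ \ge\ \mathbb P(T\in\mathcal F_w)\ \ge\ 1-8\epsilon-o(1). \tag{9}$$

Take orthonormal vectors $f_T$ for $T\in\mathcal F$, and put $\phi_u=\sum_{T\in\mathcal F}\sqrt{\beta^T}\,\chi_u^Tf_T$. Let $\mathbf X$ be the Gram matrix of the vectors
$$z_u=\frac{t_u}{\sqrt\zeta}\,\phi_u\otimes\phi_u\qquad(u\in U),$$
$$z_w=\frac{b_w}{q\sqrt\zeta}\sum_{T\in\mathcal F_w}\beta^T\Big(qf_T+\frac\sigma{\sqrt{\beta_w}}f_{T\cup\{w\}}\Big)\otimes f_T\qquad(w\in I).$$

**Off-diagonal entries.** There are three kinds.

- For distinct $u,v\in U$, we have $\mathbf X_{uv}=t_ut_v\langle\phi_u,\phi_v\rangle^2/\zeta\ge0$. The products $\chi_u^T\chi_v^T$ are orthonormal, so $\mathbb E\mathbf X_{uv}=t_ut_v$. These pairs contribute at least $-1$ to $\mathbb EG(\mathbf X)$.

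- For $w\in I$ and $u\in U$, the identity $q+\sigma\chi_{wu}=\mathbf A_{wu}$ gives
$$\mathbf X_{wu}=\frac{b_wt_u}{q\zeta}\,\mathbf A_{wu}\sum_{T\in\mathcal F_w}(\beta^T\chi_u^T)^2\ge0.$$
The sum is independent of $\mathbf A_{wu}$, so $\mathbb E[\mathbf B_{wu}\mathbf X_{wu}]=b_wt_u\zeta_w/\zeta$. By (9), these pairs, in both orders, contribute at least $2-16\epsilon-o(1)$.

- For distinct $w,w'\in I$, the entry
$$\mathbf X_{ww'}=\frac{b_wb_{w'}}{\zeta}\sum_{T\in\mathcal F_w\cap\mathcal F_{w'}}(\beta^T)^2$$
is deterministic and lies in $[0,b_wb_{w'}]$. Since $\mathbb E\mathbf B_{ww'}\ge-(1-2q)$, these pairs contribute at least $-(1-2q)$.

Thus $\mathbf X$ is always doubly nonnegative, and
$$\mathbb EG(\mathbf X)\ge2q-16\epsilon-o(1)\ge q.$$

**Diagonal entries.** We have $\chi_{wu}^2\le1/q$, and $1\le\kappa^{1/4}/e^T$ for $T\in\mathcal F$. With (8), this gives
$$\|\phi_u\|^2\le\kappa^{1/4}\prod_{w\in I}\Big(1+\frac{\beta_w}{qe_w}\Big)\le\kappa^{1/4}\exp\big(\sqrt{\epsilon\Gamma}/q\big).$$
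As $\sum_ue_ut_u^2=1/\kappa_U$, the nodes of $U$ contribute $O(\kappa^{-1/2})$ to $D(\mathbf X)$.

For $w\in I$, we have $\mathbf X_{ww}\le b_w^2(q^2+\sigma^2/\beta_w)/q^2\le b_w^2/(q\beta_w)$. By (8), the nodes of $I$ contribute at most $1/(q\sqrt{\epsilon\Gamma})$.

If $C_2$ is large, then $D(\mathbf X)\le\gamma q/2$ for every outcome. So $2\mathbf X/q$ is admissible in the definition of $\Psi$, and $\mathbb E\Psi\ge2$. Together with Lemma 4 and Sections 8.1 and 8.3, this proves the first statement of Theorem 2. ∎

### 8.5. Proof of Proposition 1

On the box, Program 1 minimizes $\|\mathbf L\|_\star-\lambda\langle\mathbf B,\mathbf L\rangle$. Suppose $\mathbf L^0$ is optimal. Then there is a subgradient $\mathbf W$ of the nuclear norm at $\mathbf L^0$ with $\mathbf W\le\lambda\mathbf B$ on $\mathcal R$ and $\mathbf W\ge\lambda\mathbf B$ on $\mathcal R^c$. Every such subgradient satisfies $\|\mathbf W\|\le1$ and $\mathbf W\Pi=\Pi$.

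Fix a node $v$ in a cluster $\mathcal C_i$ attaining $\mathbf{ED}_{\min}$, so that $n_i=O(\sqrt n)$. With high probability, $v$ has $(1-o(1))qn$ neighbors outside $\mathcal C_i$, and $\sum_{u\in\mathcal C_i}\mathbf B_{vu}\le\mathbf{ED}_{\min}+n^{1/3}$. Hence
$$1=\sum_{u\in\mathcal C_i}\mathbf W_{vu}\le\lambda\big(\mathbf{ED}_{\min}+n^{1/3}\big),\qquad1\ge\sum_u\mathbf W_{vu}^2\ge(1-o(1))\lambda^2qn.$$
Eliminating $\lambda$ gives $\mathbf{ED}_{\min}\ge(1-o(1))\sqrt{qn}$, which contradicts the hypothesis. ∎
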